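\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rev}{\mathrm{rev}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Sample Complexity of Affine Maximizer Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automated mechanism design chooses a combinatorial auction from a parameterized family by testing it on sampled valuations. This is justified once the sample is large enough that every auction in the family has average revenue close to its expected revenue. We determine that sample size up to absolute constants for the main families in use. With $n$ bidders, $m$ items, revenue at most $U$, accuracy $\epsilon$ and confidence $1-\delta$, it is $\Theta\big((U/\epsilon)^2(C+\log\frac1\delta)\big)$. Here $C=(n+1)^m$ for $\lambda$-auctions and $C=(n+1)^m+n\log n$ for affine maximizer auctions, for all $n$ and $m$. For virtual valuation combinatorial auctions, $C=n2^m$ whenever $n\le 2^m/m^3$, and for larger $n$ our bounds are within a factor $O(\log n)$. The best earlier upper bounds exceed $(n+1)^m$ and $n2^m$ by a factor of order $nm\log n$, and the earlier lower bounds did not grow as $\epsilon$ decreases. The main step counts the ways in which a family can allocate the items on a sample. It uses the Borsuk--Ulam theorem to split the sample so that the allocations on one half nearly determine those on the other.
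\end{abstract}

\section{Introduction}

In a combinatorial auction, $m$ items are sold to $n$ bidders who have values for bundles of items. Revenue-optimal auctions are not known in this generality, and the seller seldom knows the distribution of the values. \emph{Automated mechanism design} responds to both difficulties by fixing a family of truthful auctions and searching it for one that earns well on sampled valuations~\cite{LS04,SL15}. Affine maximizers are a standard choice of family, including in recent methods based on gradient descent~\cite{CSD23,DSCD23,SXCD26}.

Such a search can overfit. Balcan, Sandholm and Vitercik~\cite{BSV16} asked how many samples rule this out for every search procedure. Their main theorem gives upper and lower bounds for the three most expressive deterministic families, and they later improved the upper bounds considerably~\cite{BSV25}. Gaps remained for all three families. For two bidders, for instance, the sample complexity of affine maximizers was only known to lie between roughly $2^m$ and $m3^m(U/\epsilon)^2$.

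We close these gaps for two of the families, and for the third unless the number of bidders is exponential in the number of items. In the example, the answer is $\Theta(3^m(U/\epsilon)^2)$.

\subsection{The Families of Deterministic Combinatorial Auctions}

An \emph{affine maximizer auction (AMA)}~\cite{Rob79} multiplies each bidder's values by a weight, adds a boost to each allocation, and runs the VCG mechanism on the resulting objective. A \emph{$\lambda$-auction}~\cite{JMM07} is an AMA with equal weights. A \emph{virtual valuation combinatorial auction (VVCA)}~\cite{LS04} is an AMA in which the boost of an allocation is a sum of boosts for the individual pairs of a bidder and her bundle. There are $K=(n+1)^m$ allocations, so AMAs have $K+n$ parameters, while VVCAs have $n2^m$. Section~\ref{sec:prelim} gives the formal definitions.

\subsection{Summary of Results and Techniques}

We study the same quantity as~\cite{BSV16}. Write $\rev_A(v)$ for the revenue of auction $A$ on valuation profile $v$. Logarithms are to base $2$.

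\begin{definition}[Sample complexity of uniform convergence]
Fix a family $\cA$ and $U>0$. Let $N(\epsilon,\delta,\cA)$ be the least $N_0$ with the following property. For every $N\ge N_0$, and every distribution $\cD$ over profiles on which no auction in $\cA$ earns more than $U$, independent draws $v^1,\dots,v^N\sim\cD$ satisfy, with probability at least $1-\delta$,
\[
\sup_{A\in\cA}\Big|\frac1N\sum_{s=1}^N\rev_A(v^s)-\E_{v\sim\cD}[\rev_A(v)]\Big|\le\epsilon .
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $n,m\ge1$, $0<\epsilon\le U/128$ and $0<\delta\le 1/100$, and write
\[
\Psi(C)=\Big(\frac U\epsilon\Big)^2\Big(C+\log\frac1\delta\Big).
\]
The sample complexity of uniform convergence with $n$ bidders and $m$ items is as follows. All implied constants are absolute.
\begin{enumerate}
\item For $\lambda$-auctions, it is $\Theta\big(\Psi((n+1)^m)\big)$.
\item For AMAs, it is $\Theta\big(\Psi((n+1)^m+n\log n)\big)$.
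\item For VVCAs, it is $\Theta\big(\Psi(n2^m)\big)$ if $n\le 2^m/m^3$. For all $n$ and $m$, it is $\Omega\big(\Psi(n2^m+n\log n)\big)$ and $O\big(\Psi(n2^m\log(n+1))\big)$.
\end{enumerate}
The upper bounds hold for general valuations and need no bounds on the weights or boosts. The lower bounds hold even for additive valuations.
\end{theorem}

Table~\ref{tab} compares this with earlier work. The general VVCA bounds also match when either $n$ or $m$ is bounded. The term $n\log n$ in part~2 matters only for $m=1$. Thus bidder weights raise the sample complexity of AMAs by a logarithmic factor when there is one item, and by only a constant factor otherwise.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\hline
 & Lower~\cite{BSV16} & Upper~\cite{BSV16} & Upper~\cite{BSV25} & Theorem~\ref{thm:main}\\
\hline
$\lambda$-auctions & $\Omega(n^m)$ & $\widetilde O(mK^2(U^2+K))$ & $\widetilde O(nmK\log n)$ & $\Theta(K)$\\
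AMAs & $\Omega(n^m)$ & $\widetilde O(mK^2(U^2+K))$ & $\widetilde O(nmK\log n)$ & $\Theta(K+n\log n)$\\
VVCAs & $\Omega(2^m)$ & $\widetilde O(mK^2(U^2+K))$ & $\widetilde O(n^2m2^m\log n)$ & $\Theta(n2^m)$ if $n\le 2^m/m^3$\\
\hline
\end{tabular}
\caption{Sample complexity for constant $\delta$. The last three columns are to be multiplied by $(U/\epsilon)^2$; the earlier lower bounds have no such factor. Where the earlier upper bounds write $n^m$ for the number of allocations, we write $K=(n+1)^m$.}\label{tab}
\end{table}

The upper bounds have two steps. Revenue is defined through $n+1$ optimization problems. The first step writes it as an integral of binary functions, each of which depends on only two of them. This reduces the problem to counting \emph{allocation patterns}, the lists of allocations that a family can produce on a fixed list of profiles.

The second step is that count. With $d$ parameters, counting cells of a hyperplane arrangement gives $K^{O(d)}$ patterns on $d$ profiles, and we need $2^{O(d)}$. For fixed weights this is easy, because a pattern is determined by how often it uses each boost. To handle varying weights, we use the Borsuk--Ulam theorem to split the profiles into two halves that constrain the weights in nearly the same way. The allocations on one half then reveal enough about the weights to treat them as fixed on the other half, and we recurse.

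\subsection{Additional Related Research}

The closest work is~\cite{BSV25}, which bounds the pseudo-dimension of every family whose revenue is piecewise linear in its parameters. The general framework of Balcan et al.~\cite{BDD21} recovers the same bounds, and we know of no better ones for these families. Morgenstern and Roughgarden~\cite{MR16} analyze simple auctions by first counting allocations and then treating revenue, an outline that we also follow. A different line of work asks how many samples are needed to compete with the optimal auction. It includes near-tight bounds for single-parameter bidders~\cite{GHZ19}, polynomial bounds for independent item values~\cite{GW21}, and exponential lower bounds for correlated values~\cite{DHN14}.

Several of our tools come from elsewhere. The compression argument in Lemma~\ref{lem:compress} is a form of the one of Daniely and Shalev-Shwartz~\cite{DS14}. The observation behind Lemma~\ref{lem:hist} is cyclic monotonicity, familiar from the study of power diagrams~\cite{AHA98}. Halving is a standard way to count optimal solutions when one parameter varies~\cite{Gus80,HY23}. Our contribution is a halving step for $n$ parameters at an additive cost. The sphere of partitions that it uses comes from necklace splitting~\cite{HR65,AW86}, and Lemma~\ref{lem:scales} is due to Goemans (see~\cite{Rad98}). The appendix uses ball growing~\cite{Awe85} and charges the smaller side, as decremental graph algorithms do~\cite{BPW20}. The $n\log n$ lower bound is in the spirit of lower bounds for unions of concepts~\cite{EA07,CMK19}.

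\section{Preliminaries}\label{sec:prelim}

\subsection{Mechanism design background}

Bidder $j\in[n]$ has a valuation $v_j:2^{[m]}\to\R_{\ge0}$ with $v_j(\emptyset)=0$, and $v=(v_1,\dots,v_n)$ is a \emph{profile}. The profile $v^{-j}$ is obtained by replacing $v_j$ with zero. An \emph{allocation} $o=(o_1,\dots,o_n)$ is a list of disjoint bundles, and its \emph{welfare} is $\sum_jv_j(o_j)$. The set of allocations is $\cO$, so $|\cO|=K$.

An AMA has weights $w\in\R^n_{>0}$ and boosts $\lambda:\cO\to\R$. The \emph{score} of $o$ on $v$ is $\sum_jw_jv_j(o_j)+\lambda(o)$, and $W(v)$ is the largest score. The auction chooses an allocation $o^*=o^*(v)$ of largest score. We break ties lexicographically in $(o_1,\dots,o_n)$, using a fixed order on bundles. Bidder $j$ pays
\begin{equation}\label{eq:pay}
p_j(v)=v_j(o^*_j)-\frac{W(v)-W(v^{-j})}{w_j},
\end{equation}
and $\rev_A(v)=\sum_jp_j(v)$. Since $W(v)-w_jv_j(o_j^*)\le W(v^{-j})\le W(v)$, we have
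\begin{equation}\label{eq:ir}
0\le p_j(v)\le v_j(o_j^*).
\end{equation}
Multiplying $(w,\lambda)$ by a positive number does not change the auction, and neither does adding a constant to $\lambda$.

A $\lambda$-auction has $w_1=\dots=w_n$. A VVCA has $\lambda(o)=\sum_jc_{j,o_j}$, where we may take $c_{j,\emptyset}=0$. In each family we can therefore write $\lambda(o)=\ip{c}{a_o}$ for a free parameter vector $c$ and fixed $0/1$ vectors $a_o$. For AMAs and $\lambda$-auctions, $a_o$ is the $o$-th unit vector of $\R^K$. For VVCAs, $a_o$ indicates the pairs $(j,o_j)$ with $o_j\ne\emptyset$. The vector $\theta=(w,c)$ lies in $\R^d$, where throughout
\[
d=K+n\ \text{ for AMAs and $\lambda$-auctions},\qquad d=n2^m\ \text{ for VVCAs}.
\]
In both cases $2\le d\le K^2$.

\begin{lemma}\label{lem:U}
For each of the three families, $\sup_A\rev_A(v)$ is the maximum welfare of $v$.
\end{lemma}
\begin{proof}
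By~\eqref{eq:ir}, revenue never exceeds the maximum welfare. Conversely, fix $o$ and $\eta>0$. Take unit weights, set $c_{j,o_j}=\eta-v_j(o_j)$ when $o_j\neq\emptyset$, and set $c_{j,b}=-1-v_j(b)$ for all other nonempty $b$. This auction belongs to all three families and chooses $o$. It has $W(v)\le n\eta$ and $W(v^{-j})\ge0$, so it earns at least $\sum_jv_j(o_j)-n^2\eta$.
\end{proof}

So $U$ is simply a bound on welfare. The value of $U$ used in~\cite{BSV16} for bounded parameters is also such a bound, so our upper bounds apply in that setting too.

\subsection{Learning theory and geometry background}

The empirical Rademacher complexity of a class $\mathcal F$ on $x_1,\dots,x_N$ is $\E\sup_{f\in\mathcal F}\frac1N\sum_s\zeta_sf(x_s)$, where the $\zeta_s$ are independent uniform signs. We use the following standard facts.
\begin{enumerate}
\item[(F1)] A $\{0,1\}$-valued class of VC dimension at most $V\ge1$ has empirical Rademacher complexity $O(\sqrt{V/N})$~\cite{Dud78}.
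\item[(F2)] Suppose a $[0,U]$-valued class has empirical Rademacher complexity at most $\rho$ on every sample of size $N$. Then with probability at least $1-\delta$, all its sample averages are within $2\rho+U\sqrt{\ln(2/\delta)/(2N)}$ of their expectations~\cite{MRT12}.
\item[(F3)] Any $r$ linear forms on $\R^p$ have at most $(2r+1)^p$ sign vectors in $\{-,0,+\}^r$. If $r\ge p$, there are at most $(er/p)^p$ possibilities for the set of forms that are positive at a point.
\item[(F4)] (John~\cite{John48}.) For every convex body $Q\subset\R^n$ there are a point $y$ and an ellipsoid $E$ centered at $0$ with $y+E\subseteq Q\subseteq y+nE$.
\item[(F5)] (Borsuk--Ulam; see~\cite{Mat03}.) Every continuous map from the unit sphere of $\R^{D+1}$ to $\R^D$ takes the same value at some pair of antipodal points.
\end{enumerate}

\section{Upper Bounds on Sample Complexity}\label{sec:upper}

Fix a family and profiles $v^1,\dots,v^N$. A \emph{pattern} is a list $\sigma=(o^*(v^1),\dots,o^*(v^N))$ produced by some auction in the family. Let $\Pi(N)$ be the largest number of patterns on $N$ profiles. It is nondecreasing, and $\Pi(0)=1$.

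Put $u_{s,o}=(v^s_j(o_j))_{j\in[n]}$, so that the score of $o$ on $v^s$ is $\ip{w}{u_{s,o}}+\ip{c}{a_o}$. For $T\subseteq[N]$, we say that $\theta$ \emph{realizes} $\tau\in\cO^T$ if $\tau_s$ is the unique allocation of largest score on $v^s$ for every $s\in T$. Every pattern is realized by some auction in the family. Indeed, the lexicographic order is induced by a function of the form $\sum_j\gamma_{j,o_j}$, and we can add a small multiple of this function to the boosts.

\subsection{From Revenue to Allocation Patterns}

We first show that it is enough to count patterns on $d$ profiles.

\begin{lemma}\label{lem:compress}
For $N\ge d$, we have $\Pi(N)\le\binom Nd\Pi(d)$.
\end{lemma}
\begin{proof}
Given a pattern $\sigma$, consider the following linear inequalities in $\theta$: every weight is at least $1$, and on each $v^s$ the score of $\sigma_s$ exceeds every other score by at least $1$. (For $\lambda$-auctions, work in the subspace of equal weights.) The system is feasible by scaling. Let $\theta^*$ be its solution of least Euclidean norm.

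By the optimality conditions and Carath\'eodory's theorem for cones, $\theta^*$ is also the least-norm solution of a subsystem of at most $d$ inequalities. Hence for some $T\subseteq[N]$ of size $d$, it is the least-norm solution of the system formed from $\sigma|_T$ alone. So $T$ and $\sigma|_T$ determine $\theta^*$, which determines $\sigma$.
\end{proof}

\begin{theorem}\label{thm:reduce}
For each of the three families, $N(\epsilon,\delta,\cA)=O\big(\Psi(d+\log\Pi(d))\big)$.
\end{theorem}
\begin{proof}
For an auction $A$ and a profile $v$ of maximum welfare at most $U$, let $b_j=\sum_{i<j}v_i(o_i^*)$ for $1\le j\le n+1$. The intervals $[b_j,b_{j+1})$ are disjoint subsets of $[0,U)$, and by~\eqref{eq:ir} the $j$-th one contains $[b_j,b_j+p_j(v))$. Let $h_A(v,t)=1$ if $t\in[b_j,b_j+p_j(v))$ for some $j$, and let $h_A(v,t)=0$ otherwise. Then
\begin{equation}\label{eq:int}
\rev_A(v)=\int_0^Uh_A(v,t)\,dt .
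\end{equation}

Suppose that the functions $h_A$ shatter $M\ge d$ points $(v^s,t^s)$. We count the labelings in three stages. First fix the allocations on the profiles $v^s$, in one of at most $\Pi(M)$ ways. For each $s$, this fixes the numbers $b_j$, and hence the bidder $j=j(s)$ with $t^s\in[b_j,b_{j+1})$. If there is no such bidder, the label is $0$. Next fix the allocations on the profiles $(v^s)^{-j(s)}$, again in one of at most $\Pi(M)$ ways. By~\eqref{eq:pay}, $w_jp_j(v^s)-w_j(t^s-b_j)$ is now a fixed linear form in $\theta$, and the label is $1$ exactly when this form is positive. By (F3) and Lemma~\ref{lem:compress},
\[
2^M\le\Pi(M)^2(eM/d)^d\le\Pi(d)^2(eM/d)^{3d}.
\]
So the VC dimension of $\{h_A\}$ is at most some $V=O(d+\log\Pi(d))$.

The same bound holds for $\{h_A(\cdot,t)\}$ for each fixed $t$. A supremum of integrals is at most the integral of the suprema, so~\eqref{eq:int} and (F1) bound the empirical Rademacher complexity of the revenue functions by $O(U\sqrt{V/N})$. Lemma~\ref{lem:U} and (F2) complete the proof.
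\end{proof}

\subsection{Counting Patterns with Fixed Weights}

For $\tau\in\cO^T$, call $\sum_{s\in T}a_{\tau_s}$ the \emph{histogram} of $\tau$, and put $u(\tau)=\sum_{s\in T}u_{s,\tau_s}$. A \emph{rival} of $\tau$ is a different element of $\cO^T$ with the same histogram.

\begin{lemma}\label{lem:hist}
\emph{(a)} If $(w,c)$ realizes $\tau$, then $\ip{w}{u(\tau)-u(\tau')}>0$ for every rival $\tau'$.

\emph{(b)} Lists of at most $N\ge1$ allocations have at most $e^{4\sqrt{Nd}}$ histograms.

\emph{(c)} For $\lambda$-auctions, $\Pi(d)\le e^{4d}$.
\end{lemma}
\begin{proof}
(a) The total score of $\tau$ exceeds that of $\tau'$, and their total boosts are equal.

(b) Every histogram $h$ is a nonnegative integer vector with $\sum_i\kappa_ih_i\le N$. Here $\kappa_i=1$ for AMAs and $\lambda$-auctions, and $\kappa_{j,b}=|b|/m$ for VVCAs. In both cases $\sum_i1/\kappa_i\le4d$. For VVCAs this follows from $\sum_{b\ne\emptyset}1/|b|\le2\sum_b1/(|b|+1)\le2^{m+2}/(m+1)$. Since $(1-e^{-x})^{-1}\le1+1/x\le e^{1/x}$ for $x>0$, the number of such vectors is, for every $t>0$, at most
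\[
e^{tN}\prod_i(1-e^{-t\kappa_i})^{-1}\le e^{tN+4d/t}.
\]
Take $t=2\sqrt{d/N}$.

(c) We may take all weights to be $1$. By (a), distinct patterns then have distinct histograms.
\end{proof}

\subsection{Counting Patterns with Arbitrary Weights}

The following is our main technical result.

\begin{theorem}\label{thm:halve}
For AMAs and for VVCAs, $\log\Pi(d)=O(d+n^2\log d\,\log K)$.
\end{theorem}

The valuations are arbitrary real numbers, so no fixed grid of weights is fine enough. Two lemmas take the place of a grid. The first says that the sign of a sum without much cancellation can be certified with few bits.

\begin{lemma}\label{lem:net}
Let $\cL$ be a set of at most $r$ linear forms on $\R^p$, where $r\ge2$, and let $q\ge1$ be an integer. There is a set $\cN\subset\R^p$ of size $(rq)^{O(p)}$ in which every $x\in\R^p$ has a \emph{representative} $x'$ with the following property. For all $k$ and all $\ell_1,\dots,\ell_k\in\cL$,
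\[
\sum_i\ell_i(x)>\frac kq\max_i|\ell_i(x)|\quad\Longrightarrow\quad\sum_i\ell_i(x')>0 .
\]
\end{lemma}
\begin{proof}
Consider the forms $q\ell-a\ell'$ with $\ell,\ell'\in\cL$ and $a$ an integer in $[-q,q]$. Let $\cN$ contain one point for each sign vector of these forms, and let $x'$ be the point with the same sign vector as $x$. The size bound follows from (F3).

Suppose the hypothesis holds, and let $\ell_*$ attain the maximum $\mu>0$. Taking $a=0$ shows that $\ell_*$ has the same sign at $x$ and $x'$, so $\mu'=|\ell_*(x')|>0$. Let $a_i=\lfloor q\ell_i(x)/\mu\rfloor\in[-q,q]$. Then $q\ell_i(x)\ge a_i\mu$, and therefore $q\ell_i(x')\ge a_i\mu'$. Finally, $\sum_ia_i\ge\frac q\mu\sum_i\ell_i(x)-k>0$.
\end{proof}

\begin{lemma}[Goemans]\label{lem:scales}
The absolute values of the $\{-1,0,1\}$-combinations of $r\ge2$ real numbers meet only $O(r\log r)$ of the intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$.
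\end{lemma}
\begin{proof}
If they meet $2J$ intervals, we can choose $J$ nonzero combinations, each more than twice the previous one in absolute value. Their $2^J$ subset sums are distinct. Each sum is an integer combination of the $r$ numbers with coefficients in $[-J,J]$. Thus $2^J\le(2J+1)^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halve}]
We show that for $1\le N\le d$,
\begin{equation}\label{eq:rec}
\log\Pi(N)\le\log\Pi(\lfloor N/2\rfloor)+O\big(\sqrt{Nd}+n^2\log K\big).
\end{equation}
Iterating from $N=d$ proves the theorem, since the terms $\sqrt{Nd}$ decrease geometrically. To prove~\eqref{eq:rec}, we fix $N$ profiles and give an injective encoding of their patterns.

\medskip\noindent\textbf{Step 1: ellipsoids.}
For $T\subseteq[N]$ and a realizable $\tau\in\cO^T$, let $Q(\tau)$ be the set of $w\in(0,1)^n$ such that $(w,c)$ realizes $\tau$ for some $c$. This set is bounded, open and convex, and it is nonempty by scaling. Apply (F4) to its closure, making one fixed choice for each $\tau$. We obtain a center $y(\tau)$ and an ellipsoid whose support function is $\|z\|_{B(\tau)}=\sqrt{z^\top B(\tau)z}$, with $B(\tau)$ positive definite. The two inclusions in (F4) give, for every $z\in\R^n$,
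\begin{align}
\ip z{y(\tau)}&\ge\|z\|_{B(\tau)}&&\text{if $\ip z\cdot$ is positive on all of $Q(\tau)$},\label{eq:in}\\
\ip z{y(\tau)}&\ge-n\|z\|_{B(\tau)}&&\text{if $\ip z\cdot$ is positive at some point of $Q(\tau)$}.\label{eq:out}
\end{align}

\medskip\noindent\textbf{Step 2: splitting the profiles.}
Fix a pattern $\sigma$, and abbreviate $y_T=y(\sigma|_T)$ and $B_T=B(\sigma|_T)$. For $x\in[0,1]^N$, let $\alpha_T(x)$ be the probability that $\{s:x_s>t\}=T$ when $t$ is uniform in $(0,1)$. This is a continuous function of $x$. With $D=1+n+n^2$, define
\[
F(x)=\Big(\sum_sx_s,\ \ \sum_T\alpha_T(x)\,y_T,\ \ \sum_T\alpha_T(x)^2B_T\Big)\in\R^D .
\]
For a unit vector $\xi\in\R^{D+1}$, cut $[0,N]$ into consecutive pieces of lengths $N\xi_1^2,\dots,N\xi_{D+1}^2$. Let $x_s(\xi)$ be the length of the part of $[s-1,s]$ covered by pieces with $\xi_i>0$. The map $\xi\mapsto x(\xi)$ is continuous, and $x(-\xi)=\mathbf 1-x(\xi)$. Since there are $D$ cuts, $x(\xi)$ has at most $D$ fractional coordinates. By (F5), there is such an $x$ with
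\begin{equation}\label{eq:bu}
F(x)=F(\mathbf 1-x).
\end{equation}
Let $R=\{s:x_s=1\}$, let $S=\{s:x_s=0\}$, and let $X$ contain the remaining indices. Then $|X|\le D$, and the first coordinate of~\eqref{eq:bu} gives $|R|\le N/2$. The sets $T$ with $\alpha_T(x)>0$ form a chain
\[
R\subseteq T_1\subset\dots\subset T_k\subseteq R\cup X,\qquad k\le D+1 .
\]
Write $\alpha_i=\alpha_{T_i}(x)$, $y_i=y_{T_i}$ and $B_i=B_{T_i}$. Note also that every $T$ with $\alpha_T(\mathbf 1-x)>0$ contains $S$.

The \emph{record} of $\sigma$ consists of the partition $(R,S,X)$, the chain, the lists $\sigma|_R$ and $\sigma|_X$, and the histogram of $\sigma|_S$. By Lemma~\ref{lem:hist}(b), the number of records is at most
\begin{equation}\label{eq:records}
3^N\cdot(D+2)^{D+1}\cdot\Pi(\lfloor N/2\rfloor)\cdot K^D\cdot e^{4\sqrt{Nd}} .
\end{equation}
The record determines $y_1,\dots,y_k$. It remains to encode $\tau=\sigma|_S$.

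\medskip\noindent\textbf{Step 3: the centers from one half serve as weights for the other.}
Let $\tau'$ be a rival of $\tau$. Put $z=u(\tau)-u(\tau')$, $g_i=\alpha_i\ip z{y_i}$ and $g=\sum_ig_i$. We claim that
\begin{equation}\label{eq:robust}
g>0\qquad\text{and}\qquad|g_i|\le kng\ \text{ for all }i .
\end{equation}
Let $\bar B=\sum_i\alpha_i^2B_i$ and $\beta_T=\alpha_T(\mathbf 1-x)$. By Lemma~\ref{lem:hist}(a), $\ip z\cdot$ is positive on $Q(\sigma|_T)$ whenever $T\supseteq S$. In particular $z\ne0$. Using the second part of~\eqref{eq:bu}, then~\eqref{eq:in}, and then the third part of~\eqref{eq:bu}, we get
\[
g=\sum_T\beta_T\ip z{y_T}\ \ge\ \sum_T\beta_T\|z\|_{B_T}\ \ge\ \Big(\sum_T\beta_T^2\|z\|_{B_T}^2\Big)^{1/2}=\|z\|_{\bar B}>0 .
\]
Each $Q(\sigma|_{T_i})$ contains the nonempty set $Q(\sigma)$, on which $\ip z\cdot$ is positive. So~\eqref{eq:out} gives
\[
g_i\ge-n\alpha_i\|z\|_{B_i}\ge-n\|z\|_{\bar B}\ge-ng .
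\]
It follows that $g_i=g-\sum_{i'\ne i}g_{i'}\le g+(k-1)ng\le kng$. This proves~\eqref{eq:robust}.

\medskip\noindent\textbf{Step 4: encoding the coefficients.}
Let $\eta=1/(2k^2n)$. For a real $t$ with $2^a\le|t|<2^{a+1}$, $a\in\mathbb Z$, let $[t]$ be $t$ rounded toward zero to a multiple of $\eta2^a$, and let $[0]=0$. Then $[-t]=-[t]$, $|[t]|\le|t|$ and $|t-[t]|\le\eta|t|$.

Let $\cL$ consist of the forms $(t_1,\dots,t_k)\mapsto[\ip z{y_i}]\,t_i$, where $1\le i\le k$ and $z$ ranges over all differences of two vectors in $u(\cO^S)$. This set depends only on the record. For fixed $i$, each $\ip z{y_i}$ is a $\{-1,0,1\}$-combination of the $NK$ numbers $\ip{u_{s,o}}{y_i}$. Lemma~\ref{lem:scales} therefore gives
\[
|\cL|=O\big(k\,\eta^{-1}NK\log(NK)\big)=K^{O(1)} .
\]
Apply Lemma~\ref{lem:net} with $q=4k^2n$. We obtain a set $\cN$ of size $K^{O(n^2)}$ that depends only on the record. The code of $\sigma$ is its record together with the representative $\alpha'\in\cN$ of $(\alpha_1,\dots,\alpha_k)$.

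To see that the code is injective, take $\tau'$ and $z$ as in Step~3, and put $\tilde g_i=[\ip z{y_i}]\alpha_i$. By~\eqref{eq:robust},
\[
\sum_i\tilde g_i\ge g-k\eta\cdot kng=\frac g2,\qquad\frac kq\max_i|\tilde g_i|\le\frac g4 .
\]
Hence $\sum_i[\ip z{y_i}]\alpha_i'>0$. Now suppose that a different pattern has the same code. It agrees with $\sigma$ outside $S$, so its restriction to $S$ is a rival $\tau'$ of $\tau$. Exchanging the roles of the two patterns gives $\sum_i[\ip{-z}{y_i}]\alpha_i'>0$ as well. This contradicts $[-t]=-[t]$.

The number of patterns is thus at most $K^{O(n^2)}$ times~\eqref{eq:records}. Since $N\le\sqrt{Nd}$ and $n\le K$, this proves~\eqref{eq:rec}.
\end{proof}

The term $n^2\log d\log K$ can exceed $d$ when there are many bidders and few items. For that regime we use the following estimates, which are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:few}
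\emph{(a)} For AMAs with $m=2$, $\log\Pi(d)=O(d)$.

\emph{(b)} For VVCAs, $\log\Pi(d)=O\big(d(m+\log(n+1))\big)$.
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
By Theorem~\ref{thm:reduce}, it suffices to bound $d+\log\Pi(d)$.

For $\lambda$-auctions, use $d\le2K$ and Lemma~\ref{lem:hist}(c).

For AMAs with $m\ge3$, we have $n^2\le K^{2/3}$, so Theorem~\ref{thm:halve} gives $\log\Pi(d)=O(K)$. For $m=2$, Lemma~\ref{lem:few}(a) gives the same bound. For $m=1$, the trivial bound $\Pi(d)\le K^d$ gives $\log\Pi(d)=O(n\log(n+1))$.

For VVCAs with $n\le2^m/m^3$, we have $\log d\le2m$ and $\log K\le m(m+1)$. Theorem~\ref{thm:halve} then gives $\log\Pi(d)=O(n2^m+n^2m^3)=O(n2^m)$. If $n>2^m/m^3$, then $m=O(\log(n+1))$, and Lemma~\ref{lem:few}(b) gives $\log\Pi(d)=O(n2^m\log(n+1))$.
\end{proof}

\section{Lower Bounds on Sample Complexity}\label{sec:lower}

By scaling we may assume $U=1$. As in~\cite{BSV16}, we construct profiles on which revenue can be made high or low at will. Our constructions use more profiles, and their revenue gap is a constant fraction of $U$.

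\begin{definition}
A family \emph{separates $M$ profiles} if for every $\eta\in(0,1/2)$ there are $M$ additive profiles of maximum welfare at most $1$ with the following property. For every subset $H$ of them, some auction in the family earns at least $1/2$ on each profile in $H$ and at most $\eta$ on each of the others.
\end{definition}

\begin{lemma}\label{lem:sep}
If $\cA$ separates $M\ge1$ profiles, $\epsilon\le1/128$ and $\delta\le1/100$, then $N(\epsilon,\delta,\cA)=\Omega(\Psi(M))$.
\end{lemma}
\begin{proof}
Take $\eta=\epsilon/2$. Give each of the $M$ profiles probability $1/(2M)$, and give the zero profile, which yields no revenue, probability $1/2$. Draw $N=\lfloor M/(64\epsilon)^2\rfloor\ge4M$ samples.

Let $Y_i$ be the number of occurrences of the $i$-th profile minus its mean. Its variance $\nu^2$ satisfies $\nu^2\ge N/(4M)\ge1$, and $\E Y_i^4\le3\nu^4+\nu^2\le4\nu^4$. H\"older's inequality gives $\E|Y_i|\ge\nu/2$. So $Z=\frac1N\sum_i\max(Y_i,0)$ has $\E Z\ge M\nu/(4N)$ and $\E Z^2\le(M\nu/N)^2$. By the Paley--Zygmund inequality, with probability at least $1/64>\delta$,
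\[
Z\ge\frac{M\nu}{8N}\ge\frac1{16}\sqrt{\frac MN}\ge4\epsilon .
\]
On this event, the auction for $H=\{i:Y_i>0\}$ has average revenue exceeding its expected revenue by at least $Z/2-\eta>\epsilon$. Hence $N(\epsilon,\delta,\cA)=\Omega(M/\epsilon^2)$.

Next, fix an auction and a profile on which it earns at least $1/2$. Give that profile and the zero profile probability $1/2$ each. For even $N$ and integers $0\le t\le N/8$, a $\mathrm{Bin}(N,1/2)$ variable is at least $N/2+t$ with probability at least $\frac1{15}e^{-16t^2/N}$~\cite[Section~7.3]{MV08}. Let $N$ be the largest even integer below $\ln(1/(15\delta))/(144\epsilon^2)$. Then $\epsilon N\ge1$, so $t=\lfloor2\epsilon N\rfloor+1\le3\epsilon N$. With probability greater than $\delta$, the error in average revenue is at least $t/(2N)>\epsilon$. Hence $N(\epsilon,\delta,\cA)=\Omega(\epsilon^{-2}\log\frac1\delta)$.
\end{proof}

\subsection{Lower Bounds from the Boosts}

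\begin{theorem}\label{thm:boosts}
The $\lambda$-auctions separate at least $(n+1)^m/2$ profiles. The VVCAs with unit weights separate at least $n2^{m-1}$ profiles.
\end{theorem}
\begin{proof}
View an allocation $o$ as a set of bidder--item pairs. For each $o$ with $|o|\ge m/2$, let $v^o$ be the additive profile in which each pair in $o$ has value $1/\sqrt{m|o|}$ and all other pairs have value $0$. There are at least $K/2$ such profiles, because a uniformly random allocation assigns each item independently with probability at least $1/2$. On $v^o$, a nonempty allocation $o'$ has welfare
\[
\frac{|o\cap o'|}{\sqrt{m|o|}}\le\sqrt{\frac{|o'|}m}\le1 ,
\]
and the first inequality is an equality exactly when $o'=o$.

Given $H$, take unit weights. Set $\lambda(\emptyset)=0$, set $\lambda(o)=\gamma-\sqrt{|o|/m}$ if $v^o\in H$, and set all other boosts to $-2$. If $\gamma>0$ is small enough, then on $v^o$ every nonempty $o'\ne o$ has negative score. If $v^o\notin H$, then $o$ has negative score too, so nothing is sold and the revenue is $0$. If $v^o\in H$, then $o$ is chosen with score $\gamma$. Since $W\ge0$ on every profile, \eqref{eq:pay} shows that the revenue is at least $\sqrt{1/2}-n\gamma\ge1/2$.

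For VVCAs, keep only the profiles $v^o$ for which $o$ has a single winner. There are at least $n2^{m-1}$ of them. Let $c_{j,b}$ be the boost defined above for the allocation that gives $b$ to bidder $j$ and nothing to the others. On $v^o$, every term $v^o_j(b)+c_{j,b}$ with $b\ne\emptyset$ is negative, except that the term corresponding to $o$ equals $\gamma$ when $v^o\in H$. The chosen allocation and the revenue bounds are therefore as before.
\end{proof}

\subsection{Lower Bound from the Weights}

In the next construction one bidder supplies the revenue and the others block her. A blocker's weight selects one of $\Theta(n)$ groups of profiles, so it carries $\Theta(\log n)$ bits.

\begin{theorem}\label{thm:weights}
For all $m\ge1$ and all $n$ above an absolute constant, the VVCAs separate $\Omega(n\log n)$ profiles.
\end{theorem}
\begin{proof}
Let $r=n-1$, $q=\lfloor r/2\rfloor$ and $k=\lfloor\frac12\log r\rfloor$. We first find sets $S_{j,t}\subseteq[k]$, for $j\in[r]$ and $t\in[q]$, with the following property: for all $T_1,\dots,T_q\subseteq[k]$ there are distinct $j_1,\dots,j_q\in[r]$ with $S_{j_t,t}=T_t$ for every $t$.

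Choose the sets independently and uniformly. If the property fails, then by Hall's theorem there are $a\ge1$ indices $t$, a set $T_t$ for each of them, and a set $J\subseteq[r]$ of size $a-1$, such that $S_{j,t}\ne T_t$ for all these $t$ and all $j\notin J$. This has probability at most
\[
\sum_{a\ge1}(q2^kr)^a(1-2^{-k})^{ar/2}\le\sum_{a\ge1}\big(r^3e^{-\sqrt r/2}\big)^a ,
\]
which is less than $1$ for large $r$. Fix sets with the property.

For $t\in[q]$ and $i\in[k]$, define an additive profile $v^{t,i}$ in which only item $1$ has value. Bidder $n$ values it at $\frac12+\frac{t^2}{2q^2}$. Bidder $j\le r$ values it at $\eta t/q$ if $i\in S_{j,t}$, and at $0$ otherwise. These are $qk=\Omega(n\log n)$ profiles of maximum welfare at most $1$.

Given $H$, let $T_t=\{i:v^{t,i}\notin H\}$ and choose $j_1,\dots,j_q$ as above. Set
\[
w_n=2q^2,\quad c_{n,\{1\}}=-q^2,\qquad w_{j_s}=\frac{2sq}\eta,\quad c_{j_s,\{1\}}=\frac12-s^2\quad(s\in[q]).
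\]
Set the other weights to $1$. Make all other boosts of nonempty bundles so negative that they are never used on these profiles.

On $v^{t,i}$, giving item $1$ to bidder $n$ has score $t^2$. Giving it to bidder $j_s$ has score $t^2+\frac12-(s-t)^2$ if $i\in S_{j_s,t}$, and negative score otherwise. So bidder $n$ loses exactly when $i\in S_{j_t,t}=T_t$, and in that case the revenue is at most $\eta$ by~\eqref{eq:ir}. When she wins, \eqref{eq:pay} and $W\ge0$ show that she pays at least $\frac12+\frac{t^2}{2q^2}-\frac{t^2}{2q^2}=\frac12$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:sep} to Theorems~\ref{thm:boosts} and~\ref{thm:weights}, and recall that $\lambda$-auctions and VVCAs are AMAs. For bounded $n$, the term $n\log n$ is absorbed by the other term.
\end{proof}

\section{Conclusion}

We determined the sample complexity of uniform convergence up to absolute constants for all $\lambda$-auctions and AMAs, and for VVCAs with $n\le2^m/m^3$. Apart from single-item AMAs, its dependence on $n$ and $m$ in these cases is just the number of parameters. Two questions remain open. For VVCAs with $n>2^m/m^3$, our bounds differ by a factor of order $\min\{2^m,\log(n+1)\}$. Also, our lower bounds concern uniform convergence, and a particular learning algorithm might find a near-optimal auction in these families from fewer samples.

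\begin{thebibliography}{99}\small
\bibitem{AW86} N. Alon and D. West. The Borsuk--Ulam theorem and bisection of necklaces. \emph{Proc. AMS}, 1986.
\bibitem{AHA98} F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica}, 1998.
\bibitem{Awe85} B. Awerbuch. Complexity of network synchronization. \emph{J. ACM}, 1985.
\bibitem{BDD21} M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, and E. Vitercik. How much data is sufficient to learn high-performing algorithms? \emph{STOC}, 2021. arXiv:1908.02894.
\bibitem{BSV16} M.-F. Balcan, T. Sandholm, and E. Vitercik. Sample complexity of automated mechanism design. \emph{NIPS}, 2016. arXiv:1606.04145.
\bibitem{BSV25} M.-F. Balcan, T. Sandholm, and E. Vitercik. Generalization guarantees for multi-item profit maximization: Pricing, auctions, and randomized mechanisms. \emph{Operations Research}, 2025. Preliminary version in \emph{EC}, 2018. arXiv:1705.00243.
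\bibitem{BPW20} A. Bernstein, M. Probst Gutenberg, and C. Wulff-Nilsen. Near-optimal decremental SSSP in dense weighted digraphs. \emph{FOCS}, 2020.
\bibitem{CMK19} M. Csik\'os, N. Mustafa, and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. \emph{JMLR}, 2019.
\bibitem{CSD23} M. Curry, T. Sandholm, and J. Dickerson. Differentiable economics for randomized affine maximizer auctions. \emph{IJCAI}, 2023.
\bibitem{DS14} A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. \emph{COLT}, 2014.
\bibitem{DSCD23} Z. Duan, H. Sun, Y. Chen, and X. Deng. A scalable neural network for DSIC affine maximizer auction design. \emph{NeurIPS}, 2023.
\bibitem{Dud78} R. Dudley. Central limit theorems for empirical measures. \emph{Annals of Probability}, 1978.
\bibitem{DHN14} S. Dughmi, L. Han, and N. Nisan. Sampling and representation complexity of revenue maximization. \emph{WINE}, 2014.
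\bibitem{EA07} D. Eisenstat and D. Angluin. The VC dimension of $k$-fold union. \emph{Information Processing Letters}, 2007.
\bibitem{GW21} Y. Gonczarowski and S. M. Weinberg. The sample complexity of up-to-$\varepsilon$ multi-dimensional revenue maximization. \emph{J. ACM}, 2021.
\bibitem{GHZ19} C. Guo, Z. Huang, and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. \emph{STOC}, 2019.
\bibitem{Gus80} D. Gusfield. \emph{Sensitivity Analysis for Combinatorial Optimization}. PhD thesis, UC Berkeley, 1980.
\bibitem{HR65} C. Hobby and J. Rice. A moment problem in $L_1$ approximation. \emph{Proc. AMS}, 1965.
\bibitem{HY23} P. Hrube\v s and A. Yehudayoff. Shadows of Newton polytopes. \emph{Israel J. Math.}, 2023.
\bibitem{JMM07} P. Jehiel, M. Meyer-ter-Vehn, and B. Moldovanu. Mixed bundling auctions. \emph{J. Economic Theory}, 2007.
\bibitem{John48} F. John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}, 1948.
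\bibitem{LS04} A. Likhodedov and T. Sandholm. Methods for boosting revenue in combinatorial auctions. \emph{AAAI}, 2004.
\bibitem{Mat03} J. Matou\v sek. \emph{Using the Borsuk--Ulam Theorem}. Springer, 2003.
\bibitem{MV08} J. Matou\v sek and J. Vondr\'ak. \emph{The Probabilistic Method}. Lecture notes, Charles University, 2008.
\bibitem{MRT12} M. Mohri, A. Rostamizadeh, and A. Talwalkar. \emph{Foundations of Machine Learning}. MIT Press, 2012.
\bibitem{MR16} J. Morgenstern and T. Roughgarden. Learning simple auctions. \emph{COLT}, 2016.
\bibitem{Rad98} T. Radzik. Fractional combinatorial optimization. In \emph{Handbook of Combinatorial Optimization}, 1998.
\bibitem{Rob79} K. Roberts. The characterization of implementable choice rules. In \emph{Aggregation and Revelation of Preferences}, 1979.
\bibitem{SL15} T. Sandholm and A. Likhodedov. Automated design of revenue-maximizing combinatorial auctions. \emph{Operations Research}, 2015.
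\bibitem{SXCD26} H. Sun, X. Xia, X. Chu, and X. Deng. Enhancing affine maximizer auctions with correlation-aware payment. \emph{ICML}, 2026. arXiv:2602.09455.
\end{thebibliography}

\appendix
\section{Proofs from Section~\ref{sec:upper}}\label{app}

The proof of Lemma~\ref{lem:few}(a) uses the following decomposition.

\begin{lemma}\label{lem:balls}
Let $G_1\supseteq G_2\supseteq\cdots$ be finitely many graphs on $[N]$, where $N\ge2$, and let $L=2\lceil\log^3N\rceil$. There is a set $X$ of at most $N/\log N$ vertices such that, for every $t$, any two vertices connected in $G_t-X$ are at distance at most $L$ in $G_t$.
\end{lemma}
\begin{proof}
Let $\gamma=1/\log^2N\le1$, so that $(1+\gamma)^{L/2}\ge2^{\gamma L/2}\ge N$. Start with $X=\emptyset$ and process the graphs in order.

Suppose that a component of $G_t-X$ contains two vertices whose distance in $G_t-X$ exceeds $L$. Their balls of radius $L/2$ are disjoint, so one of these balls contains at most half of the component. Let $V_i$ be the ball of radius $i$ in $G_t-X$ with the same center. Some $i<L/2$ satisfies $|V_{i+1}|\le(1+\gamma)|V_i|$. Move the nonempty set $V_{i+1}\setminus V_i$ to $X$, and charge $\gamma$ to each vertex of $V_i$. Repeat until every component of $G_t-X$ has diameter at most $L$.

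Components never grow, and the component of a vertex shrinks by at least half whenever that vertex is charged. So $|X|\le\gamma N\log N$ at the end. Two vertices that are connected in $G_t-X$ for the final $X$ were also connected when we finished processing $G_t$, which gives the distance bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}(a)]
Fix $N=d\ge K$ profiles, and let $L$ be as in Lemma~\ref{lem:balls}. Let $\cL$ consist of all sums of at most $4L+2$ forms $\pm\ip\cdot{u_{s,o}}$ on $\R^n$, so $|\cL|\le(2NK+1)^{4L+2}$. Apply Lemma~\ref{lem:net} with $q=N(2L+1)+1$. Since $m=2$ implies $n\le\sqrt N$, the resulting set satisfies $\log|\cN|=O(n\log^4N)=O(N)$.

Let $(w,\lambda)$ realize a pattern $\sigma$, and let $w'\in\cN$ be the representative of $w$. Write $\lambda_s=\lambda(\sigma_s)$. For $s,t\in[N]$, define
\[
\ell_{st}=\ip\cdot{u_{s,\sigma_s}-u_{s,\sigma_t}},\qquad e_{st}=\ell_{st}(w)+\lambda_s-\lambda_t .
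\]
The number $e_{st}$ is the margin by which $\sigma_s$ beats $\sigma_t$ on $v^s$. It is zero if $\sigma_s=\sigma_t$ and positive otherwise. For each value $\mu$ among these margins, let $G_\mu$ join $s$ and $t$ when $\min(e_{st},e_{ts})\le\mu$. Apply Lemma~\ref{lem:balls} to these graphs in decreasing order of $\mu$, and let $\tau$ be the restriction of $\sigma$ to $[N]\setminus X$. We claim that
\begin{equation}\label{eq:select}
\ip{w'}{u(\tau)-u(\tau')}>0\quad\text{for every rival $\tau'$ of $\tau$}.
\end{equation}

For AMAs, a rival has the form $\tau'_s=\tau_{\pi(s)}$ for a permutation $\pi$ of $[N]\setminus X$. The left side of~\eqref{eq:select} is then $\sum_s\ell_{s\pi(s)}(w')$. Cycles of $\pi$ on which $\sigma$ is constant contribute zero, and there is at least one other cycle. Let $s_1,\dots,s_k$ be any such other cycle, with indices taken modulo $k$, and let $\mu=\max_ie_{s_is_{i+1}}>0$. The cycle is connected in $G_\mu-X$, so for each $i$ there is a path of length at most $L$ from $s_1$ to $s_i$ in $G_\mu$.

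To a step from $s$ to $t$ on such a path, assign the form $\ell_{st}$ if $e_{st}\le\mu$, and the form $-\ell_{ts}$ otherwise. In both cases its value at $w$ is within $\mu$ of $\lambda_t-\lambda_s$. Let $\phi_i$ be the sum of these forms along the path to $s_i$. Then $\phi_i(w)$ is within $L\mu$ of $\lambda_{s_i}-\lambda_{s_1}$. Hence the forms
\[
f_i=\phi_i+\ell_{s_is_{i+1}}-\phi_{i+1}\in\cL
\]
satisfy $|f_i(w)|\le(2L+1)\mu$. Their sum is $\sum_i\ell_{s_is_{i+1}}$, whose value at $w$ is
\[
\sum_ie_{s_is_{i+1}}\ge\mu>\frac kq(2L+1)\mu .
\]
By Lemma~\ref{lem:net}, the sum is positive at $w'$. This proves~\eqref{eq:select}.

It follows that $\sigma$ is determined by $w'$, the set $X$, the list $\sigma|_X$ and the histogram of $\tau$. Therefore $\Pi(d)\le|\cN|\cdot2^N\cdot K^{N/\log N}\cdot e^{4N}=2^{O(N)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}(b)]
Fix $d$ profiles. Call a bundle \emph{large} if it has more than $m/3$ items. An allocation contains at most two large bundles. For each profile, record the large bundles in $\sigma_s$ and their recipients. There are at most $(d+1)^{2d}$ records.

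Given the record, $\sigma_s$ is the allocation of largest score among those consistent with it. The boosts of large bundles cancel in these comparisons. So $\sigma$ is determined by the signs of at most $dK^2$ linear forms in the weights and the remaining boosts. The number of these variables is
\[
p=n\sum_{0\le i\le m/3}\binom mi\le n2^{0.92m}.
\]
By (F3),
\[
\log\Pi(d)\le2d\log(d+1)+p\log(2dK^2+1).
\]
The first term is $O(d(m+\log(n+1)))$. The second is $O(pm\log(n+1))=O(d\log(n+1))$.
\end{proof}

\end{document}
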